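# Calibrated Trajectory Reuse: Polynomial-Time Policy Gradients with an Additive Dimension Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

By reusing trajectories, *policy gradient* (PG) methods reach $\mathbb E\|\nabla J\|^2\le\epsilon$ with $\widetilde O(Dd/\epsilon)$ trajectories, where $d$ counts the parameters and $D$ bounds the second moment of the importance weights. The factor $d$ pays for the dependence of the iterates on the stored data. We show that this dependence can be corrected online. Our algorithm, CT-PG, learns one multiplier per stored trajectory by making several replay buffers agree, and runs in polynomial time. When the weights are bounded by $B$, it needs $\widetilde O(B/\epsilon+\sqrt{Bd}\,\epsilon^{-3/4})$ trajectories. Any bounded moment of order above two already removes $d$ from the leading term. We also prove a lower bound for learners that make subexponentially many policy evaluations. Together, the bounds give the optimal rate $\widetilde\Theta(\min\{B/\epsilon,\epsilon^{-3/2}\})$ for such learners when $\log(1/\epsilon)\lesssim d\le B\epsilon^{-1/2}$. The same algorithm solves general smooth nonconvex stochastic optimization with $\widetilde O(\epsilon^{-1}+\sqrt d\,\epsilon^{-3/4})$ samples.

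## 1 Introduction

PG methods maximize an expected return $J(\theta)$ over $d$ policy parameters. Since $J$ is not concave, they are compared by the number of trajectories needed to reach $\mathbb E\|\nabla J\|^2\le\epsilon$. REINFORCE needs $O(\epsilon^{-2})$. Recursive variance reduction needs $O(\epsilon^{-3/2})$ (Xu et al., 2020), even without assumptions on the *importance weights* (IWs; Paczolay et al., 2024). Faster rates are known under gradient domination (Cesani et al., 2026), which we do not assume.

Montenegro et al. (2026a) showed that reusing all past trajectories gives $\widetilde O(Dd/\epsilon)$ when the IWs have second moment at most $D$. Their proof controls the gradient error uniformly over the parameters, which costs the factor $d$. Reuse then improves on variance reduction only when $Dd\ll\epsilon^{-1/2}$.

They ask whether $d$ can be removed. They also leave uncontrolled a bias that arises in the *balance heuristic* (BH), the standard way of pooling data from several policies. The BH has since been studied for PPO (Montenegro et al., 2026b).

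**Original Contributions.** We study the following question:

> *Can an efficient gradient method reuse its trajectories almost as if they were fresh at every iteration?*

- **Estimator.** We calibrate the BH estimator. Its average squared error along an adaptive run matches the fresh-data variance bound up to logarithms, with no dependence on $d$ (Sections 4 and 5).
- **Sample complexity.** The resulting algorithm pays for the dimension only through an additive term (Theorem 6.1).
- **Beyond RL.** For Lipschitz smooth losses, it beats $\epsilon^{-3/2}$ samples whenever $d\ll\epsilon^{-3/2}$ (Corollary 6.3).
- **Lower bound.** Its leading term is optimal among learners that access the policy through subexponentially many evaluations (Theorem 6.4).

| Method | Condition on the IWs | Trajectories, up to logarithms |
|---|---|---|
| Paczolay et al. (2024) | none | $\epsilon^{-3/2}$ |
| Montenegro et al. (2026a) | second moment $D$ | $Dd/\epsilon$ |
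| **CT-PG** | second moment $D$ | $(D+(Dd)^{1/3})/\epsilon$ |
| **CT-PG** | also a moment of order $p>2$ | $D/\epsilon$ + lower order in $1/\epsilon$ |
| **CT-PG** | bounded by $B$ (so $D\le B$) | $D/\epsilon+\sqrt{Bd}\,\epsilon^{-3/4}$ |
| **Lower bound** | bounded by $B$ | $\min\{B/\epsilon,\epsilon^{-3/2}\}$ |

**Related Techniques.** Adding noise to make data reusable comes from adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016). We also borrow these ideas:

- per-sample privacy accounting (Feldman and Zrnic, 2021);
- learning weights from noisy answers (Hardt and Rothblum, 2010);
- calibration of survey weights (Deville and Särndal, 1992);
- leave-one-out stability (Bousquet and Elisseeff, 2002).

Our outer loop is a normalized STORM recursion (Cutkosky and Orabona, 2019). The term $\sqrt d\,\epsilon^{-3/4}$ matches known rates for privately finding stationary points of an *empirical* risk (Tran and Cutkosky, 2022; Arora et al., 2023). The new ingredient is the cascade of calibrated buffers, which turns a constant level of privacy into full accuracy on the *population*.

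## 2 Background and Notation

**Policy Gradients.** Consider an MDP with horizon $T$ and return $|R(\tau)|\le\bar R$. The parameter set $\Theta\subseteq\mathbb R^d$ is closed and convex. Policy $\pi_\theta$ induces the trajectory density $p_\theta$, and $J(\theta)=\int p_\theta R$. Ratios of trajectory densities depend only on the policies, so the learner can compute them.

**Assumption 2.1.** For all $\theta$, states and actions, $\|\nabla\log\pi_\theta\|\le L_1$ and $\|\nabla^2\log\pi_\theta\|\le L_2$.

Let $g_\theta=R\,\nabla\log p_\theta$, $\Lambda=TL_1$, $G=\bar R\Lambda$ and $G_2=\bar RTL_2$. Then
$$\nabla J(\theta)=\int p_\theta g_\theta,\quad \|g_\theta\|\le G,\quad \|g_\theta-g_{\theta'}\|\le G_2\|\theta-\theta'\|,\quad \Big|\log\frac{p_\theta}{p_{\theta'}}\Big|\le\Lambda\|\theta-\theta'\|. \tag{1}$$
Hence $J$ is $L_J$-smooth with $L_J=G_2+G\Lambda$. Let $\theta_1$ be the initial parameter and $\Delta=\sup J-J(\theta_1)$. Our upper bounds use only (1) and $\Delta<\infty$. We treat $G,G_2,\Lambda,\Delta$ as constants, and $\widetilde O$ hides logarithms.

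**Stationarity.** We use the measure
$$\mathcal G(\theta)=\max\{\langle\nabla J(\theta),v\rangle:\ \|v\|\le1,\ \theta+v\in\Theta\},$$
which equals $\|\nabla J(\theta)\|$ when $\Theta=\mathbb R^d$.

**Importance Weights.** Fix any behavior policy $\pi_0$, for example $\pi_{\theta_1}$. Let $p_0$ be its trajectory density and $W_\theta=p_\theta/p_0\in[0,\infty]$. For $B\ge1$ define
$$D_B=\max\Big\{1,\ \sup_\theta\mathbb E_{p_0}\min\{W_\theta,B\}^2\Big\},\qquad \beta_B=\sup_\theta\mathbb P_{p_\theta}(W_\theta>B).$$
We always have $D_B\le B$.

Montenegro et al. (2026a) assume $\chi^2(p_\theta\|p_{\theta'})\le D-1$ for all pairs. With $\pi_0=\pi_{\theta_1}$, this gives $D_B\le D$ and $\beta_B\le D/B$.

## 3 Challenges of Removing the Dimension Factor

This section is informal, and no proof relies on it.

**Two Biases.** The current parameter depends on the stored trajectories, and so do the denominators of the BH. Montenegro et al. (2026a) call the resulting errors *target bias* and *cross-time bias*.

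**Noise Alone Is Too Costly.** Suppose the updates are noisy enough that replacing one trajectory changes the likelihood of the whole run by a factor $1\pm\gamma$. Both biases are then of order $\gamma$. Gradient accuracy $\sqrt\epsilon$ therefore requires $\gamma\le\sqrt\epsilon$, which takes too much noise.

**The Bias Can Be Learned.** The biases at different iterations have a common cause. For small constant $\gamma$, a *single* vector of multipliers, each within about $\gamma$ of one, corrects all iterations at once (Lemma 5.3).

This vector is unknown, but it can be learned by comparison with a second buffer. The comparison tolerates twice as much noise, so the second buffer has half the bias. A third buffer corrects the second, and so on. Logarithmically many buffers suffice.

## 4 Calibrated Estimator and Algorithm

**Calibration.** There are $N$ rounds and $m$ buffers. Each buffer has $M$ slots, and slot $i$ is *born* at a fixed round.

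At the start of round $t$, the *history* determines a query $q_t:\mathcal Z\to\mathbb R^d$ and a law $P_i$ for each newborn slot. The history consists of all vectors published so far. It may also contain auxiliary variables drawn from laws that it determines. The goal in round $t$ is to estimate
$$\mu_t=\sum_{i\text{ born by }t}\int q_t\,dP_i .$$
Let $\sigma_\ell=2^\ell\sigma$, and let $\mathrm{clip}$ be the projection onto $[1/2,3/2]$.

> **Algorithm 1: calibration round $t$.**
>
> 1. For each newborn slot $i$ and buffer $\ell$, draw $z_{\ell,i}\sim P_i$ independently and set $w_{\ell,i}=1$.
> 2. For each $\ell$, compute $\widehat\mu_{\ell,t}=\sum_{i\text{ born}}w_{\ell,i}\,q_t(z_{\ell,i})$.
> 3. Draw independent $\xi_{\ell,t}\sim\mathcal N(0,I_d)$. Publish the *answer* $\widehat\mu_{1,t}+\sigma\xi_{0,t}$ and the vectors
> $$y_{\ell,t}=\widehat\mu_{\ell,t}-\widehat\mu_{\ell+1,t}+\sigma_\ell\xi_{\ell,t},\qquad 1\le\ell<m.$$
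> 4. With $y_{0,t}=y_{m,t}=0$, update every born slot:
> $$w_{\ell,i}\leftarrow\mathrm{clip}\big(w_{\ell,i}-\sigma_\ell^{-2}\langle q_t(z_{\ell,i}),\,y_{\ell,t}-y_{\ell-1,t}\rangle\big).$$

Each multiplier is a function of the history and of *its own* sample only. The analysis relies on this property.

**CT-PG.** Split the trajectory density into
$$u_\theta=\min\{p_\theta,Bp_0\},\qquad \bar u_\theta=p_\theta-u_\theta .$$
The first part is estimated from the buffers, and the second from one single-use trajectory per iteration. For $f\in\{p,u,\bar u\}$ and step size $a$, define
$$\mathsf D_kf=\frac{f_{\theta_k}g_{\theta_k}-(1-a)f_{\theta_{k-1}}g_{\theta_{k-1}}}{a},\qquad \nu_k=np_0+\sum_{s=1}^kp_{\theta_s}.$$
Here $\nu_k$ is the BH denominator (Veach and Guibas, 1995).

> **Algorithm 2: CT-PG (Calibrated Trajectory PG).** Inputs: $n$ divisible by 4, $a$, $B$, $m$, $\sigma$.
>
> Set $\theta_0=\theta_1$, $h_0=0$ and $r=\lceil B\rceil$. Put $n$ trajectories of $\pi_0$ in each buffer. For $k=1,\dots,n$:
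>
> 1. Add one trajectory of $\pi_{\theta_k}$ to each buffer, and draw one more, $\tau_k$.
> 2. Run $r$ calibration rounds with the query $\mathsf D_ku/\nu_k$. Let $\bar\mu_k$ be the average answer.
> 3. Set $h_k=(1-a)h_{k-1}+a\big(\bar\mu_k+(\mathsf D_k\bar u/p_{\theta_k})(\tau_k)\big)$.
> 4. Let $v_k$ maximize $\langle h_k,v\rangle$ over $\|v\|\le1$, $\theta_k+v\in\Theta$. Set $\theta_{k+1}=\theta_k+av_k$.
>
> Among the indices $k>n/2$, keep the $n/4$ with the smallest $\langle h_k,v_k\rangle$. Return $\theta_{\rm OUT}=\theta_k$ for a uniformly chosen kept index.

## 5 Error of the Calibrated Estimator

All constants in this section are absolute. Proofs are in Appendix A.

**Assumption 5.1.** For every history, round $t$ and point $z$,
$$\sum_{i\text{ born by }t}\int\|q_t\|^2dP_i\le V,\qquad \sum_{t'=1}^N\|q_{t'}(z)\|^2\le X,\qquad M\|q_t(z)\|^2\le S.$$
Moreover, $m\ge2$, $4^m\ge N$, and
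$$\sigma^2\ge\max\Big\{2S,\ 1000\,X\log\Big(e+\frac{M^2X}{NV}\Big)\Big\}.$$

Here $V$ bounds the squared error that a fresh buffer would have, and $X$ bounds the total exposure of one sample.

Fix a buffer $\ell$ and write $z_i=z_{\ell,i}$. Let $Q_i(z)\in\mathbb R^{Nd}$ stack the vectors $q_t(z)$, with zeros for the rounds before slot $i$ is born. Let $\mathcal R_i$ consist of the final history and all stored samples other than $z_i$.

**Lemma 5.2 (Swapping a Sample).** Under Assumption 5.1, there are random variables $\omega_i>0$ with the following properties, where $\bar\omega_i=\mathrm{clip}(\omega_i)$.

1. For bounded measurable $\phi$, $\ \mathbb E[\omega_i\phi(z_i,\mathcal R_i)]=\mathbb E\int\phi(z,\mathcal R_i)P_i(dz)$.
2. $\mathbb E|\omega_i-\bar\omega_i|\le NV/(M^2X)$.
3. $\mathbb E\sum_i\|Q_i(z_i)\|^2\le4NV$ and $\sigma_\ell^2\,\mathbb E\|\bar\omega-\mathbf 1\|^2\le170NV$.

The $\omega_i$ undo the bias of each sample, but the corrected samples may be strongly correlated. The next lemma shows that some other multipliers also have small variance. Let $A_{\ell,t}$ be the $d\times M$ matrix with columns $q_t(z_{\ell,i})$, and with zero columns for unborn slots.

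**Lemma 5.3 (One Reweighting Corrects All Rounds).** Under Assumption 5.1, each buffer has a random vector $w_\ell^*\in[1/2,3/2]^M$ such that
$$\mathbb E\Big[\sum_{t=1}^N\|A_{\ell,t}w^*_\ell-\mu_t\|^2+\sigma_\ell^2\|w_\ell^*-\mathbf 1\|^2\Big]=O(NV).$$

Algorithm 1 competes with these vectors without knowing them.

**Theorem 5.4 (Calibration Error).** Under Assumption 5.1,
$$\frac1N\sum_{t=1}^N\mathbb E\|\widehat\mu_{1,t}-\mu_t\|^2=O(m^2V).$$

The bound does not involve $d$. The queries and sampling laws may depend on the whole history, so the theorem covers both biases of Section 3.

As a special case, consider $N$ adaptively chosen $[-1,1]$-valued queries about one distribution. The answers have root-mean-square error $\alpha$ with $\widetilde O(\alpha^{-2}+\sqrt N/\alpha)$ samples. The bound of Bassily et al. (2016), which controls the maximum error, is $\widetilde O(\sqrt N/\alpha^2)$.

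## 6 Convergence and Sample Complexity

Proofs are in Appendix B. Let $C_0=G+G_2+2\Lambda G$, and run CT-PG with
$$m=\lceil\log_4(nr)\rceil+1,\qquad \sigma^2=1000\,\frac{rC_0^2B\log(1+B)}{n}\log(e+4nB^2).$$

**Theorem 6.1 (CT-PG Sample Complexity).** Under Assumption 2.1, for every $B\ge1$ and $a\in(0,1]$ with $\Lambda a\le1/2$,
$$\mathbb E\,\mathcal G(\theta_{\rm OUT})^2=O\Big(\frac1{(an)^2}+a^2+a\beta_B+\frac{D_B+aBd}{n}\log^2(nB)\Big). \tag{2}$$
Consequently, for $\epsilon\le1$ and suitable $n$ and $a$, CT-PG achieves $\mathbb E\,\mathcal G(\theta_{\rm OUT})^2\le\epsilon$ with
$$\widetilde O\Big(\frac{D_B}{\epsilon}+\frac{\sqrt{Bd}}{\epsilon^{3/4}}+\frac{\beta_B}{\epsilon^{3/2}}\Big)$$
trajectories. With $u\equiv0$ and no buffers, it needs $O(\epsilon^{-3/2})$.

**Corollary 6.2.**

(a) If $W_\theta\le B$ for all $\theta$, then $\widetilde O(D_B/\epsilon+\sqrt{Bd}\,\epsilon^{-3/4})$ trajectories suffice.

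(b) Suppose that for all $\theta$ we have $p_\theta\ll p_0$, $\mathbb E_{p_0}W_\theta^2\le D$ and $\mathbb E_{p_0}W_\theta^p\le M_p$, where $p\ge2$. Then it suffices to collect
$$\widetilde O\Big(\frac D\epsilon+M_p^{\frac1{2p-1}}\,d^{\frac{p-1}{2p-1}}\,\epsilon^{-\frac{3p}{4p-2}}\Big)$$
trajectories. For $p=2$ this is $\widetilde O((D+(Dd)^{1/3})/\epsilon)$. For $p>2$, the exponent $3p/(4p-2)$ is below one.

**Corollary 6.3 (Stochastic Optimization).** Let $J(\theta)=\mathbb E_{z\sim P}f(\theta;z)$ on $\mathbb R^d$, where each $f(\cdot;z)$ is $G$-Lipschitz and $G_2$-smooth, and let $\Delta<\infty$. A polynomial-time first-order method reaches $\mathbb E\|\nabla J\|^2\le\epsilon$ with $\widetilde O(\epsilon^{-1}+\sqrt d\,\epsilon^{-3/4})$ samples.

For the lower bound, the learner may choose its actions arbitrarily and has unlimited memory. It accesses the policy class through *evaluations*. An evaluation at a parameter $\theta$ and a state returns the action probabilities and all their derivatives in $\theta$.

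**Theorem 6.4 (Lower Bound).** There are absolute constants $c,C>0$ such that the following holds for $\epsilon\le c$, $B\ge C$ and $d\ge C\log(1/\epsilon)$. Consider any learner that makes at most $e^{cd}$ evaluations and collects at most
$$c\min\{B/\epsilon,\ \epsilon^{-3/2}\}$$
trajectories. There is an instance with $T=2$, $\bar R=1$, $L_1,L_2\le C$, and $p_\theta/p_{\theta'}\le B$ for all pairs, on which $\mathbb E\,\mathcal G(\theta_{\rm OUT})^2>\epsilon$.

**Strengths.** CT-PG makes $O(mn^2)$ evaluations of trajectory likelihoods and gradients, and $O(mn^2Bd)$ further arithmetic operations. It also solves the $n$ linear problems of Step 4, which are normalizations when $\Theta=\mathbb R^d$.

For $d\gtrsim\log(1/\epsilon)$, CT-PG fits within the evaluation budget of Theorem 6.4. The optimal rate for such learners is therefore:

- $\widetilde\Theta(\min\{B/\epsilon,\epsilon^{-3/2}\})$ for IWs bounded by $B$, when $d\le B\epsilon^{-1/2}$;
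- $\widetilde\Theta(\min\{D/\epsilon,\epsilon^{-3/2}\})$ under the $\chi^2$ assumption alone, when $d\le D^2$.

Bounded weights need not restrict the policy class. In a contextual bandit with $A$ actions, the uniform behavior policy gives $B=A$ for every class.

**Limitations.** We do not know whether the dimension term is optimal outside these ranges. In particular, we do not obtain $\widetilde O(D/\epsilon)$ for every $d$. CT-PG stores all buffered trajectories and past parameters, and our constants are not optimized.

**Comparison with Existing Lower Bounds.** The $\Omega(\epsilon^{-3/2})$ bounds of Arjevani et al. (2023) and Paczolay et al. (2024) count oracle calls. CT-PG evaluates each sample many times, so there is no conflict. Theorem 6.4 counts trajectories in the ordinary MDP interaction model.

## 7 Conclusion

The bias caused by trajectory reuse can be removed by one learned multiplier per trajectory. This gives a polynomial-time PG method whose dimension cost is additive and whose leading term is optimal for efficient learners. The main remaining question is the optimal additive term in very high dimension.

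## A Proofs of Section 5

### Proof of Lemma 5.2

At the birth of slot $i$, draw an independent ghost $z_i'\sim P_i$ that the algorithm never uses.

**Item 1.** Consider the reference measure that assigns Lebesgue measure to the published vectors and draws all samples and auxiliary variables from their history-dependent laws. It is invariant under exchanging $z_i$ and $z_i'$. The true law has a positive density with respect to it, namely the product of the Gaussian densities of the published vectors.

Let $\omega_i$ be this density after the exchange, divided by the density before it. Then
$$\mathbb E[\omega_i\phi(z_i,\mathcal R_i)]=\mathbb E\,\phi(z_i',\mathcal R_i).$$
Given $\mathcal R_i$, the ghost has law $P_i$. This proves item 1.

**The form of $\omega_i$.** With the history fixed, the exchange changes no other sample's multiplier. In round $t$ it shifts the means of at most two published vectors, whose noise levels are $\sigma_{\ell-1}$ and $\sigma_\ell$. Each shift is zero before the slot's birth. Afterwards it has norm at most $\frac32(\|q_t(z_i)\|+\|q_t(z_i')\|)$, and it is determined before the noise of round $t$ is drawn.

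Hence $\log\omega_i=Z_i-\Gamma_i/2$, where $Z_i$ is a sum of conditionally centered Gaussians with total conditional variance
$$\Gamma_i\le\frac{45}{2\sigma_\ell^2}\big(\|Q_i(z_i)\|^2+\|Q_i(z_i')\|^2\big)\le\bar\Gamma:=\frac{12X}{\sigma^2}. \tag{3}$$

**Item 2.** Put $\lambda=\log(e+M^2X/(NV))$, so that $\bar\Gamma\le0.012/\lambda$. If $|Z_i|\le1/3$, then $\omega_i=\bar\omega_i$. The exponential martingale gives
$$\mathbb P(|Z_i|>1/3)\le2e^{-1/(18\bar\Gamma)}\le2e^{-4\lambda},\qquad \mathbb E(\omega_i-1)^2\le e^{\bar\Gamma}-1.$$
Since $|\omega_i-\bar\omega_i|\le|\omega_i-1|$, Cauchy–Schwarz gives $\mathbb E|\omega_i-\bar\omega_i|\le e^{-\lambda}$. This proves item 2.

**Item 3.** Assumption 5.1 gives $\mathbb E\sum_i\|Q_i(z_i')\|^2\le NV$. Using $\bar\omega_i\ge1/2$ and items 1 and 2,
$$\mathbb E\sum_i\|Q_i(z_i)\|^2\le2\,\mathbb E\sum_i\omega_i\|Q_i(z_i)\|^2+2X\sum_i\mathbb E|\omega_i-\bar\omega_i|\le4NV.$$
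For $x>0$ we have $(\mathrm{clip}(x)-1)^2\le3(x-1-\log x)$. Since $\mathbb E\omega_i=1$ and $\mathbb EZ_i=0$, it follows that $\mathbb E(\bar\omega_i-1)^2\le\frac32\mathbb E\Gamma_i$. Summing (3) over $i$ gives
$$\sigma_\ell^2\,\mathbb E\|\bar\omega-\mathbf 1\|^2\le\tfrac32\cdot\tfrac{45}2\cdot5NV\le170NV.\qquad∎$$

### Proof of Lemma 5.3

Write $Q_i=Q_i(z_i)$, $\bar Q_i=\int Q_i(z)P_i(dz)$ and $s=\sigma_\ell^2$. The vector $\mu=\sum_i\bar Q_i$ stacks the targets $\mu_t$ and is a function of the history.

Let $w^*$ minimize
$$\Big\|\sum_iw_iQ_i-\mu\Big\|^2+s\|w-\mathbf 1\|^2$$
over $[1/2,3/2]^M$, and let $v=\sum_iw_i^*Q_i-\mu$ be its residual. By optimality, for each $j$ and each $x\in[1/2,3/2]$,
$$\big(\langle v,Q_j\rangle+s(w_j^*-1)\big)(x-w_j^*)\ge0. \tag{4}$$

**Stability.** Let $w'$ and $v^{(i)}$ be the minimizer and residual when $Q_i$ is replaced by zero and $\mu$ is unchanged. Then $v^{(i)}$ is a function of $\mathcal R_i$, and $\|v^{(i)}\|\le\frac52M\sqrt X$.

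For $j\ne i$, add (4) at $x=w_j'$ to its counterpart for $w'$ at $x=w_j^*$. Summing over $j\neq i$ gives
$$\Big\langle v-v^{(i)},\ \sum_{j\ne i}(w_j^*-w_j')Q_j\Big\rangle\le0.$$
The sum inside equals $v-v^{(i)}-w_i^*Q_i$. Therefore $\|v-v^{(i)}\|\le\frac32\|Q_i\|$.

**Comparison with $\bar\omega$.** Sum (4) over $j$ at $x=\bar\omega_j$ and apply Young's inequality:
$$\|v\|^2+\frac s2\|w^*-\mathbf 1\|^2\le\sum_i\langle v,\bar\omega_iQ_i-\bar Q_i\rangle+\frac s2\|\bar\omega-\mathbf 1\|^2. \tag{5}$$
By stability, the $i$-th summand is at most
$$\langle v^{(i)},\omega_iQ_i-\bar Q_i\rangle+\tfrac52MX|\omega_i-\bar\omega_i|+3\|Q_i\|^2+\|\bar Q_i\|^2.$$
The first term has mean zero by item 1 of Lemma 5.2. The remaining terms, summed over $i$, have mean $O(NV)$ by items 2 and 3 and Jensen's inequality. The last term of (5) has mean $O(NV)$ by item 3. ∎

### Proof of Theorem 5.4

Let $w_{\ell,t}$ be the multipliers at the start of round $t$, with value 1 on unborn slots. For $1\le\ell<m$ define
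$$\delta_{\ell,t}=\widehat\mu_{\ell,t}-\widehat\mu_{\ell+1,t},\qquad \delta^*_{\ell,t}=A_{\ell,t}w_\ell^*-A_{\ell+1,t}w_{\ell+1}^*.$$
Set $\delta_{0,t}=\delta_{m,t}=0$, and let $\delta_t$ and $\delta_t^*$ stack these vectors over $\ell$. We use the potential
$$\Psi_t=\sum_{\ell=1}^m\sigma_\ell^2\|w_{\ell,t}-w_\ell^*\|^2 .$$

**One round.** Split the update direction of buffer $\ell$ into signal and noise:
$$A_{\ell,t}^\top(y_{\ell,t}-y_{\ell-1,t})=U_{\ell,t}+Y_{\ell,t},\qquad U_{\ell,t}=A_{\ell,t}^\top(\delta_{\ell,t}-\delta_{\ell-1,t}).$$
Given everything drawn before the noise of round $t$, the vector $Y_{\ell,t}$ is centered. Its conditional second moment is at most $2\sigma_\ell^2\|A_{\ell,t}\|_F^2$, which does not involve $d$.

Clipping is nonexpansive and fixes $w_\ell^*$, so
$$\Psi_{t+1}\le\Psi_t-2\sum_\ell\langle U_{\ell,t}+Y_{\ell,t},w_{\ell,t}-w_\ell^*\rangle+\sum_\ell\sigma_\ell^{-2}\|U_{\ell,t}+Y_{\ell,t}\|^2 .$$
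We bound three contributions.

*Signal.* Summation by parts gives
$$-2\sum_\ell\langle U_{\ell,t},w_{\ell,t}-w^*_\ell\rangle=-2\langle\delta_t,\delta_t-\delta_t^*\rangle\le-\|\delta_t\|^2+\|\delta_t^*\|^2 .$$

*Quadratic term.* We have $\|A_{\ell,t}\|_F^2\le S$ and $\sigma_\ell^2\ge8S$. The conditional mean of the last sum is therefore at most
$$\tfrac12\|\delta_t\|^2+2\sum_\ell\|A_{\ell,t}\|_F^2 .$$

*Noise.* The vector $w_\ell^*$ depends on future rounds, so we write $w_{\ell,t}-w^*_\ell=(w_{\ell,t}-\mathbf 1)-(w_\ell^*-\mathbf 1)$. The first part contributes mean zero. For the second part and any $t'\le N$,
$$2\Big\langle\sum_{t\le t'}Y_{\ell,t},\,w_\ell^*-\mathbf 1\Big\rangle\le\sigma_\ell^{-2}\Big\|\sum_{t\le t'}Y_{\ell,t}\Big\|^2+\sigma_\ell^2\|w_\ell^*-\mathbf 1\|^2 .$$
By martingale orthogonality, the first term on the right has mean at most $2\sum_t\mathbb E\|A_{\ell,t}\|_F^2$.

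**Telescoping.** For every $t'\le N$,
$$\mathbb E\Psi_{t'+1}+\frac12\sum_{t\le t'}\mathbb E\|\delta_t\|^2\le2\,\mathbb E\Psi_1+\sum_t\mathbb E\|\delta_t^*\|^2+4\sum_{\ell,t}\mathbb E\|A_{\ell,t}\|_F^2=O(mNV). \tag{6}$$
The last step uses Lemma 5.3, item 3 of Lemma 5.2, and the inequality $\|\delta_t^*\|^2\le4\sum_\ell\|A_{\ell,t}w_\ell^*-\mu_t\|^2$.

Finally,
$$\widehat\mu_{1,t}-\mu_t=\sum_{\ell<m}\delta_{\ell,t}+A_{m,t}(w_{m,t}-w_m^*)+(A_{m,t}w_m^*-\mu_t).$$
The middle term has squared norm at most $S\Psi_t/\sigma_m^2\le\Psi_t/N$. Hence
$$\|\widehat\mu_{1,t}-\mu_t\|^2\le3m\|\delta_t\|^2+3\Psi_t/N+3\|A_{m,t}w_m^*-\mu_t\|^2 .$$
By (6) and Lemma 5.3, the expected sum over $t$ is $O(m^2NV)$. ∎

## B Proofs of Section 6

### Proof of Theorem 6.1

For $k\ge1$, abbreviate $f_k=f_{\theta_k}$ and $f_k^-=f_{\theta_{k-1}}$, and likewise for $g$. Every history satisfies $\|\theta_k-\theta_{k-1}\|\le a$.

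**Part (i): checking Assumption 5.1.** For $f\in\{p,u\}$, (1) and $\Lambda a\le1/2$ give $|f_k-f_k^-|\le2\Lambda af_k$. Also,
$$\mathsf D_kf=f_kg_k+\frac{1-a}{a}\big[f_k(g_k-g_k^-)+(f_k-f_k^-)g_k^-\big],$$
so $\|\mathsf D_kf\|\le C_0f_k$.

The query $q=\mathsf D_ku/\nu_k$ has target $\int\nu_kq=\int\mathsf D_ku$. Since $\nu_k\ge np_0$,
$$\|q\|\le\frac{C_0B}{n},\qquad \int\nu_k\|q\|^2\le C_0^2\int\frac{u_k^2}{np_0}\le\frac{C_0^2D_B}{n}.$$

To bound the exposure, fix a trajectory with $p_0>0$, since all queries vanish elsewhere. Let $\nu_k'=np_0+\sum_{s\le k}u_s\le\nu_k$. Then
$$\sum_{k=1}^n\frac{u_k^2}{\nu_k^2}\le\frac Bn\sum_{k=1}^n\frac{\nu_k'-\nu_{k-1}'}{\nu_k'}\le\frac Bn\log\frac{\nu_n'}{\nu_0'}\le\frac{B\log(1+B)}{n}.$$
We may thus take $N=nr$, $M=2n$, and
$$V=\frac{C_0^2D_B}{n},\qquad X=\frac{rC_0^2B\log(1+B)}{n},\qquad S=\frac{2C_0^2B^2}{n}.$$
Because $r\ge B$ and $M^2X/(NV)\le4nB^2$, our $m$ and $\sigma$ satisfy Assumption 5.1. The trajectories $\tau_k$ are auxiliary variables in the history.

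**Part (ii): the gradient error.** We have $\|\mathsf D_k\bar u\|\le2C_0p_k$, and $\mathsf D_k\bar u$ vanishes unless $\max\{W_{\theta_k},W_{\theta_{k-1}}\}>B$. This event has $p_k$-probability at most $3\beta_B$, because $p_k\le2p_k^-$.

Let $e_k=h_k-\nabla J(\theta_k)$. Since $\mathsf D_ku+\mathsf D_k\bar u=\mathsf D_kp$,
$$e_k=(1-a)e_{k-1}+a(b_k+\zeta_k).$$
Here $b_k$ is the average of $\widehat\mu_{1,t}-\mu_t$ over the $r$ rounds of iteration $k$. The term $\zeta_k$ is the averaged answer noise plus the centered single-use term. It is a martingale difference with
$$\mathbb E\|\zeta_k\|^2\le d\sigma^2/r+12C_0^2\beta_B .$$

Unrolling the recursion gives $e_k=\widetilde e_k-(1-a)^k\nabla J(\theta_1)$, where
$$\widetilde e_k=a\sum_{s\le k}(1-a)^{k-s}(b_s+\zeta_s).$$
Apply Jensen's inequality and Theorem 5.4 to the $b_s$, and orthogonality to the $\zeta_s$:
$$\frac1n\sum_k\mathbb E\|\widetilde e_k\|^2=O\Big(m^2V+\frac{ad\sigma^2}{r}+a\beta_B\Big)=O\Big(\frac{D_B+aBd}{n}\log^2(nB)+a\beta_B\Big). \tag{7}$$

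**Part (iii): the rate.** Let $s_k=\langle h_k,v_k\rangle\ge0$. Then $\mathcal G(\theta_k)\le s_k+\|e_k\|$, and smoothness gives
$$J(\theta_{k+1})-J(\theta_k)\ge a(s_k-\|e_k\|)-L_Ja^2/2 .$$
Telescoping yields
$$\bar s:=\frac1n\sum_ks_k\le\frac{\Delta+G}{an}+\frac{L_Ja}{2}+\frac1n\sum_k\|\widetilde e_k\|.$$

Each kept index has $s_k\le4\bar s$, because at least $n/4$ indices have a value at least as large. Since $k>n/2$, it also has $\|e_k\|\le\|\widetilde e_k\|+2G/(an)$. The average of $\|\widetilde e_k\|^2$ over kept indices is at most four times its overall average. Together with (7), these bounds give (2).

Take $a=1/(n\sqrt{\epsilon'})$, where $\epsilon'$ is a sufficiently small constant multiple of $\epsilon$. Every term of (2) is $O(\epsilon')$ once
$$n\ge\frac{D_B\log^2(nB)}{\epsilon'}+\frac{\sqrt{Bd}\,\log(nB)}{\epsilon'^{3/4}}+\frac{\beta_B}{\epsilon'^{3/2}} .$$
This also ensures $a\le\sqrt{\epsilon'}$, so the conditions on $a$ hold. The algorithm collects $(2m+1)n$ trajectories.

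With $u\equiv0$ and no buffers, Parts (ii) and (iii) apply with $b_k=0$, $\sigma=0$, and 1 in place of $\beta_B$. ∎

### Proofs of Corollaries 6.2 and 6.3

In Corollary 6.2(a), $\beta_B=0$.

In Corollary 6.2(b), $D_B\le D$ and $\beta_B\le M_pB^{1-p}$. Choose $B$ with $B^{p-1/2}=M_pd^{-1/2}\epsilon^{-3/4}$, which balances the last two terms of Theorem 6.1. If this gives $B<1$, the claimed bound exceeds $\epsilon^{-3/2}$, and we run the algorithm without buffers.

For Corollary 6.3, (1) holds with $p_\theta\equiv P$, $g_\theta=\nabla f(\theta;\cdot)$ and $\Lambda=0$. Take $p_0=P$ and $B=1$. ∎

### Proof of Theorem 6.4

We build a chain of hidden stages, in the spirit of Carmon et al. (2020) and Arjevani et al. (2023). As in Hubáček and Yogev (2017), a long path is embedded in few dimensions. Each stage can be learned only by playing its own action.

**Part (i): the landscape.** Let $\kappa=\lfloor(d-1)/6\rfloor$, and let $L\ge1$ be an integer chosen below. Draw *links* $b_1,\dots,b_L$ independently and uniformly from $\{\pm1\}^\kappa$. Define unit *keys* by
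$$x_j=\kappa^{-1/2}\mathbf 1\quad(j\le1),\qquad x_{j+1}=x_j\odot b_j\quad(1\le j\le L),$$
where $\odot$ is the coordinatewise product.

A parameter consists of a scalar $s\in[-K,K]$, with $K=L+4$, and six registers in the unit ball of $\mathbb R^\kappa$. Any remaining coordinates are unused. Write $\vartheta^j$ for register $j\bmod6$, and put $\rho_j=\|\vartheta^j-x_j\|^2\le4$.

Fix three $C^\infty$ functions with values in $[0,1]$:

- $\gamma$ is nonincreasing, equals 1 on $[0,1/16]$, and vanishes on $[1/8,\infty)$;
- $\varphi$ vanishes outside $(-1,1)$, and $\sum_{j\in\mathbb Z}\varphi(s-j)=1$;
- $\psi$ equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$.

For $j\ge1$ let $N_j=\gamma(\rho_j)$ and $N_j^+=\gamma(\rho_j/2)$. For $j\le0$ let both equal 1. With $c_0=1/(96\|\psi'\|_\infty)$, define
$$F=-s+2(s+K)\sum_{j\le L}\varphi(s-j)N_j+c_0\sum_{j\le L}\psi(s-j)N_j^+\sum_{|i-j|\le1}(4-\rho_i).$$

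*Claim.* If $\rho_{L+1}>1/16$, then the stationarity measure of $F$ is at least $c_0/8$.

For fixed $s$, $F$ depends on at most six consecutive $\rho_i$. These belong to distinct registers, and $F$ is nonincreasing in each. The last term of $F$ contributes at most $1/2$ to $|\partial_sF|$.

Call $j\le L$ *active* if $|s-j|<1$ and $N_j>0$. An active $j$ has $\psi(s-j)N_j^+=1$. There are three cases.

1. *Some active $j$ has an index $i$ with $|i-j|\le1$ and $\rho_i>1/16$.* Then $\partial F/\partial\rho_i\le-c_0$. A step of length $1/4$ from $\vartheta^i$ toward $x_i$ is feasible, and its directional derivative is at least $c_0/8$.
2. *Some $j$ is active and case 1 fails.* Then $j<L$, and $N_i=1$ for every integer $i$ with $|s-i|<1$. Hence $\partial_sF\ge-1+2-1/2$, and increasing $s$ by 1 is feasible.
3. *No index is active.* Then $s\ge1$ and $\partial_sF\le-1/2$, and decreasing $s$ by 1 is feasible.

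This proves the claim.

**Part (ii): the MDP.** At the first step, the policy picks $j\in\{1,\dots,L\}$ with probability
$$\pi_\theta(j)\propto1/L+\operatorname{sech}(s-j).$$
The normalizer lies in $[1,6]$. The first two derivatives of $\log\pi_\theta(j)$ are bounded by absolute constants, and $\pi_\theta(j)$ is bounded below by a constant when $|s-j|\le2$.

The next state is $(j,y)$, where $y\in\{\pm1\}^\kappa$ has independent coordinates and mean $\eta b_j$. The second action is a sign, and the return equals that sign.

Let $H_j=2c_0\psi(s-j)N_j^+$ and $F_0=F-\sum_{j=1}^LH_j\langle\vartheta^{j+1},x_{j+1}\rangle$. The policy picks the sign with mean
$$f(\theta;j,y)=c_1\eta F_0(\theta)+c_1\frac{H_j}{\pi_\theta(j)}\langle\vartheta^{j+1},x_j\odot y\rangle .$$
Then $J=c_1\eta F$.

The function $F_0$ and its first two derivatives are $O(L)$. So if $L\le1/\eta$ and $c_1$ is a small absolute constant, $f$ and its first two derivatives are bounded by $1/4$. Assumption 2.1 then holds with absolute constants, and $p_\theta/p_{\theta'}\le6L\cdot\frac53=10L$.

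Choose
$$\eta=\frac{16\sqrt\epsilon}{c_0c_1},\qquad L=\lfloor\min\{B/10,1/\eta\}\rfloor .$$
By the claim, $\mathcal G(\theta)^2\ge4\epsilon$ whenever $\rho_{L+1}>1/16$.

Say that $\theta$ *hits* $x_j$ if $\rho_j<1/4$. Since
$$4-\rho_{j+1}=3-\|\vartheta^{j+1}\|^2+2\langle\vartheta^{j+1},x_{j+1}\rangle,$$
the terms of $f$ from a stage $j\ge1$ involve only $x_{j-1}$ and $x_j$. They vanish with all their derivatives unless $\theta$ hits $x_j$. The other terms of $f$ involve no random key.

**Part (iii): the information bound.** Let $n_0=\lfloor1/(24\eta^2)\rfloor$. Consider the first $n_0$ observations of one coordinate of one link. By Pinsker's inequality, their two possible laws are within total variation $1/4$. We may therefore generate them so that the coordinate is *exposed* with probability $1/4$, and otherwise the observations are independent of its value.

By Hoeffding's inequality, every link has at most $\kappa/2$ exposed coordinates, except with probability $Le^{-\kappa/8}$. Condition on such exposed sets and tell the learner the exposed values.

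Also reveal $b_j$ when action $j$ is played for the $(n_0+1)$-th time. Call $x_j$ *known* once $b_1,\dots,b_{j-1}$ have been revealed. With at most $n_0L$ trajectories, $x_{L+1}$ never becomes known.

Consider a modified run in which evaluations omit the stages whose keys are unknown. It agrees with the true run until an evaluation hits an unknown key. In the modified run, the unexposed coordinates of unrevealed links remain independent and uniform given the learner's view.

Suppose $x_j$ is unknown, and pick an unrevealed link $b_i$ with $i<j$. Condition on the view and on all other links. Then at least $\kappa/2$ coordinates of $x_j$ have independent uniform signs.

A hit requires $\vartheta^j\ne0$ and $\langle\vartheta^j,x_j\rangle\ge\frac{\sqrt3}2\|\vartheta^j\|$. The fixed coordinates contribute at most $\|\vartheta^j\|/\sqrt2$. By Hoeffding's inequality, a hit therefore has probability at most $e^{-\kappa/100}$.

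A union bound shows that neither the evaluations nor the output hit an unknown key, except with probability
$$Le^{-\kappa/8}+(e^{cd}+1)(L+1)e^{-\kappa/100}.$$
This is at most $1/2$ for small $c$ and large $C$, because $L\le1/\eta$ and $d\ge C\log(1/\epsilon)$.

Averaged over the links, $\mathbb E\,\mathcal G(\theta_{\rm OUT})^2\ge2\epsilon$, so the same holds for some fixed choice of links. Finally, $n_0L\ge c\min\{B/\epsilon,\epsilon^{-3/2}\}$ for small $c$. ∎
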